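# Drift and Spread, Inexactly: Sharp Fitting Tolerances for One-Step Generative Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step generative policy can be trained toward a Boltzmann target by alternating a regression update (Drift) with a kernel matching update (Spread). The guarantee of Luo et al. (2026) for this procedure requires both losses to vanish in every cycle, and it gives no rate. We determine how large the losses may be. For step size $\eta$, kernel bandwidth $\ell$ and action dimension $d$, convergence holds if the Drift loss is $o(\eta^2)$ and the Spread loss is $o(\eta^2\ell^d)$. With Gaussian noise, neither condition can be relaxed for any critic. At the default bandwidth, the result needs no growth condition, allows discontinuous critic gradients, and uses only two moments of the noise. For critics that have a Lipschitz gradient and are strongly concave at large distances, we also prove a finite-step error bound. After optimal stopping, a lower bound matches it in all four parameters, including the logarithmic factors.

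## 1 Introduction

Policy improvement in maximum-entropy reinforcement learning asks for an actor that samples from the Boltzmann distribution of a critic. Drifting models (Deng et al., 2026) suit this task because they generate a sample in one network evaluation. The DriftSpread method of Luo et al. (2026) trains such an actor in cycles. It first regresses the actor onto its own outputs displaced by the critic gradient. It then fits the actor, in maximum mean discrepancy (MMD), to a noisy copy of itself.

Luo et al. (2026, Theorem 4.1) show that the policies approach the target when the step size tends to zero and the evolution time then tends to infinity. They assume a $C^2$ critic, a radial growth bound, a finite third noise moment, and zero loss after every update. The last assumption makes the policies the marginal laws of an Euler scheme for the Langevin diffusion.

A trained actor does not reach zero loss, and a small MMD is a weak constraint. It allows a little mass to be moved arbitrarily far, and it barely registers changes below the bandwidth. The policies then follow no prescribed Markov kernel, and their one-step Wasserstein errors can be unbounded. We handle this by tracking only lower bounds on the mass of the policy in bounded regions. Total mass is one, so these lower bounds identify the limit.

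This paper makes three contributions. (1) We find the necessary and sufficient size of the two losses for Boltzmann convergence, while weakening the other assumptions of the earlier theorem (Theorem 4.1). (2) We bound the error after finitely many inexact cycles (Theorem 4.2). (3) We show that the resulting accuracy is optimal and that early stopping is needed in the worst case (Theorem 4.3). This also identifies the bandwidth that tolerates the largest Spread loss.

## 2 Related Work

**Generators trained on their own updates.** Amortized MCMC fits a sampler to its own output after a Markov transition (Li et al., 2017; Pauline et al., 2026). DriftSpread splits the transition into two fitting problems. Its convergence theorem is the closest earlier result. We know of no previous characterization of the MMD error that such an iteration can tolerate.

**Perturbed Langevin dynamics.** Perturbation bounds for Markov chains assume one-step control in a Wasserstein or weighted total variation distance (Rudolf and Schweizer, 2018; Johndrow and Mattingly, 2017). Drift errors are treated by Huggins and Zou (2017) and Dalalyan and Karagulyan (2019). Non-Gaussian noise is treated by Bonis (2016), Fang et al. (2019) and Cheng et al. (2020). In particular, Fang et al. obtain a Wasserstein bias of order $\sqrt\eta\log(1/\eta)$ for strongly log-concave targets. Yan (2002) proves weak convergence of Euler schemes whose coefficients are discontinuous on a null set. Our step-size and Drift terms are of these familiar kinds. The Spread terms are the main new content of our bounds.

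**MMD and weak convergence.** Simon-Gabriel et al. (2023) characterize kernels that metrize weak convergence, and Vayer and Gribonval (2023) study when MMD controls a Wasserstein distance. The link between MMD and the $L^2$ distance of smoothed densities goes back to Anderson et al. (1994). These works do not concern errors that accumulate along an iteration.

**Proof techniques.** We use several classical devices: telescoping along the backward equation (Talay and Tubaro, 1990), an induction on the error in the style of Bolthausen (1984), regularity estimates in a frame that moves with the drift (Krylov and Priola, 2010), and the energy argument for non-explosion (Fukushima et al., 2011).

## 3 Preliminaries

### 3.1 The Boltzmann target and the Drift–Spread cycle

The state, the critic $Q$ and the temperature $\lambda>0$ are fixed throughout, and the state is dropped from the notation. Put $b=\nabla Q$. The target on $\mathbb R^d$ is $\pi^*=e^{Q/\lambda}/Z_Q$, where $Z_Q=\int e^{Q/\lambda}$.

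Let $f_k$ be the actor before cycle $k$, and let $\pi_k$ be the law of $f_k(z)$ for atomless reference noise $z$. Drift produces an actor $f_{k+1/2}$ with law $\pi_{k+1/2}$ and loss
$$
\mathcal L_{\rm Drift}=\tfrac12\,\mathbb E\,\big|f_{k+1/2}(z)-f_k(z)-\eta\, b(f_k(z))\big|^2 .
$$
The Spread target $\widetilde\pi_{k+1}$ is the law of $f_{k+1/2}(z)+\sqrt{2\lambda\eta}\,\xi$, with $\xi$ independent of $z$. For the Gaussian kernel $\exp(-|x-y|^2/(2\ell^2))$, the Spread loss is the squared MMD
$$
\mathcal L_{\rm Spread}=\|\pi_{k+1}-\widetilde\pi_{k+1}\|_\ell^2,\qquad
\|\nu\|_\ell^2=\frac{\ell^d}{(2\pi)^{d/2}}\int|\widehat\nu(\omega)|^2e^{-\ell^2|\omega|^2/2}\,d\omega ,
$$
where $\widehat\nu(\omega)=\int e^{i\omega\cdot x}\,\nu(dx)$. We take $\eta,\ell\in(0,1]$. The default bandwidth of Luo et al. is $\ell=\sqrt{2\lambda\eta d}$.

We write $\mu(g)=\int g\,d\mu$. Errors are measured by the bounded Lipschitz distance, which metrizes weak convergence:
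$$
d_{\rm BL}(\mu,\nu)=\sup\{\mu(g)-\nu(g):\ |g|\le1,\ \operatorname{Lip}(g)\le1\}.
$$

### 3.2 Inexact fitting

A sequence of policies is **$(\alpha,\sigma)$-fitted** if it is generated by measurable actors that satisfy, in every cycle,
$$
\mathcal L_{\rm Drift}\le\tfrac12\alpha^2\eta^2,\qquad
\mathcal L_{\rm Spread}\le\sigma^2\eta^2\ell^d. \tag{1}
$$
Nothing else is assumed about the errors. The first condition gives random vectors $A\sim\pi_k$ and $V$ with
$$
A+\eta\,(b(A)+V)\sim\pi_{k+1/2},\qquad \mathbb E|V|^2\le\alpha^2. \tag{2}
$$
Every probability law on $\mathbb R^d$ is a measurable image of $z$. To construct a fitted sequence, it is therefore enough to specify the laws $\pi_k$ and to give $V$ as a function of $A$.

## 4 Theoretical Analysis

We first give the threshold for convergence (Section 4.1). We then quantify the error (Section 4.2) and compare bandwidths (Section 4.3).

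### 4.1 The threshold for Boltzmann convergence

For each $\eta$, let $(\pi_k^{(\eta)})_k$ be an $(\alpha_\eta,\sigma_\eta)$-fitted sequence with bandwidth $\ell_\eta$, started from an arbitrary fixed policy $\pi_0$.

**Theorem 4.1 (Boltzmann convergence under inexact fitting).** *Let $Z_Q<\infty$. Assume that (i) $Q$ is locally Lipschitz, and $b$ is a locally bounded Borel version of $\nabla Q$ that is continuous at almost every point; (ii) $\xi$ has a fixed law with mean zero and covariance $I_d$; and (iii) either $\ell_\eta^2\log(1/\eta)$ is bounded, or $b$ grows at most polynomially.*

*(a) If $\alpha_\eta\to0$ and $\sigma_\eta\to0$, then every such family satisfies*
$$
\lim_{\tau\to\infty}\lim_{\eta\downarrow0}\pi^{(\eta)}_{\lfloor\tau/\eta\rfloor}=\pi^*\qquad\text{weakly}. \tag{3}
$$
*If the family $\{\pi_k^{(\eta)}\}$ is also tight, then $\pi_k^{(\eta)}\Rightarrow\pi^*$ whenever $\eta\to0$ and $k\eta\to\infty$, at any relative speed.*

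*(b) If $\xi$ is Gaussian and one of $\alpha_\eta,\sigma_\eta$ does not tend to zero, then some such family violates (3).*

The proof is in Appendix A. The default bandwidth satisfies (iii) for every critic. At that bandwidth the threshold reads
$$
\mathcal L_{\rm Drift}=o(\eta^2),\qquad \mathcal L_{\rm Spread}=o(\eta^{2+d/2}).
$$

Zero losses with any characteristic kernel make a sequence $(0,0)$-fitted for every bandwidth. Part (a) therefore contains the theorem of Luo et al. and removes its $C^2$, radial growth and third-moment assumptions.

Condition (i) covers the minimum of two $C^1$ critics, which is what their algorithm differentiates. Indeed, $\nabla Q_1=\nabla Q_2$ at almost every point where $Q_1=Q_2$, and the selected gradient is continuous at such points.

### 4.2 Accuracy after finitely many cycles

A rate requires quantitative mixing. The following standard condition provides it and allows multimodal targets.

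**Assumption 4.1.** The gradient $b$ is globally Lipschitz. For some $m_0>0$ and $R_0\ge0$,
$$
\langle b(x)-b(y),x-y\rangle\le-m_0|x-y|^2\qquad\text{whenever }|x-y|\ge R_0 .
$$
The noise has mean zero and covariance $I_d$. For a constant $M$, we have $\mathbb E|\xi|^3\le M$ and $\pi_0(e^{|x|^2/M})\le M$.

In the next two theorems, positive constants $c,C$ depend only on $b,\lambda,d,M$. Terms that involve $\sigma$ are read as zero when $\sigma=0$.

**Theorem 4.2 (Finite-step error).** *Under Assumption 4.1, let $\alpha,\sigma\in[0,1]$, $\tau=n\eta\ge1$ and $\Sigma=\sigma\tau^{1+d/4}$. Every $(\alpha,\sigma)$-fitted sequence satisfies*
$$
d_{\rm BL}(\pi_n,\pi^*)\le C\Big[e^{-c\tau}+\sqrt\eta+\eta\tau+\alpha+\Sigma+\frac{\ell}{\sqrt{\log(e+1/\Sigma)}}\Big]. \tag{4}
$$

Let $\mathcal R_n$ be the supremum of $d_{\rm BL}(\pi_n,\pi^*)$ over all $(\alpha,\sigma)$-fitted sequences, and over all initial policies and noise laws allowed by Assumption 4.1. Define
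$$
\mathcal E=\sqrt\eta+\alpha+\sigma\log^{1+d/4}(1/\sigma)+\frac{\ell}{\sqrt{\log(1/\sigma)}} .
$$

**Theorem 4.3 (Optimal accuracy).** *Let $\eta,\alpha,\sigma$ be below a sufficiently small constant, and let $\ell\in(0,1]$.*

*(a) Under Assumption 4.1, $\mathcal R_{n_*}\le C\mathcal E$ for an $n_*$ of order $\eta^{-1}\log(1/(\eta+\sigma))$.*

*(b) Let $Q(x)=-|x|^2/2$ and $\lambda=1$, and let $M$ be large enough in terms of $d$. Then, for every $n$,*
$$
\mathcal R_n\ge c\,\mathcal E\qquad\text{and}\qquad \mathcal R_n\ge1-e^{-c\sigma n\eta}.
$$
*In particular, $\inf_n\mathcal R_n$ is of exact order $\mathcal E$ for this critic.*

Appendix B proves the upper bounds and Appendix C proves the lower bounds.

The two Spread terms in $\mathcal E$ have different causes. The first is mass that leaks to distant actions while the policy mixes. The second is an oscillation that is too fine for the kernel to detect.

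Leakage is also why training must be stopped in the worst case. If every $\pi_k$ obeys the moment bound imposed on $\pi_0$, then applying part (a) to the last $n_*$ cycles gives error at most $C\mathcal E$ for all $n\ge n_*$.

### 4.3 Choosing the bandwidth

Suppose we want $\mathcal E\lesssim\varepsilon$, and take $\eta\asymp\varepsilon^2$ and $\alpha\asymp\varepsilon$. With $\Lambda=\log(1/\sigma)$, the remaining constraints are $\sigma\Lambda^{1+d/4}\lesssim\varepsilon$ and $\ell\lesssim\varepsilon\sqrt\Lambda$. Substitution in (1) gives the following tolerances, up to constants.

| Bandwidth | Largest tolerable Spread loss |
|---|---|
| Fixed | $\eta^2\exp(-\Theta(\varepsilon^{-2}))$ |
| Default, $\ell\asymp\varepsilon$ | $\eta^2\varepsilon^{d+2}/\log^{2+d/2}(1/\varepsilon)$ |
| $\ell\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$ | $\eta^2\varepsilon^{d+2}/\log^{2}(1/\varepsilon)$ |

The constraints imply $\sigma^2\ell^d\lesssim\varepsilon^{d+2}/\Lambda^2$ and $\Lambda\gtrsim\log(1/\varepsilon)$, so the last row is the best possible. The default bandwidth comes within a power of a logarithm of it. A fixed bandwidth needs exponentially small losses.

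## 5 Conclusion and Limitations

Exact fitting can be replaced by the tolerances $o(\eta^2)$ and $o(\eta^2\ell^d)$, and these are sharp. Under Assumption 4.1, the best accuracy that given loss levels guarantee is of order $\mathcal E$.

The results concern population losses and a fixed critic. The lower bounds use adversarial errors and unrestricted actors, so a particular optimizer may do better. We do not track how the constants depend on dimension, and we do not claim that the term $\eta\tau$ in (4) is needed. We leave open whether condition (iii) can be dropped when $\sigma_\eta>0$.

## A Boltzmann Convergence under Inexact Fitting

The proof of Theorem 4.1(a) has three parts. The Langevin diffusion loses no mass and is ergodic. The fitted policies satisfy its evolution equation as an inequality. Every limit of the policies therefore dominates the law of the diffusion, and so equals it. Necessity is proved last.

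### A.1 Setting and Kernel Estimates

Let $B_R$ be the open ball of radius $R$ about the origin. Define the generator and the exact update by
$$
L=\lambda\Delta+b\cdot\nabla,\qquad SF(x)=\mathbb E F\big(x+\eta b(x)+\sqrt{2\lambda\eta}\,\xi\big).
$$
For a signed measure $\nu$ with a square-integrable density, Plancherel's identity gives
$$
\|\nu\|_\ell\le C\ell^{d/2}\|\nu\|_{L^2}. \tag{5}
$$
For a Schwartz function $F$, put $[F]_\ell^2=\int|\widehat F|^2e^{\ell^2|\omega|^2/2}d\omega$. Fourier inversion, Cauchy–Schwarz and (1) give
$$
|\pi_{k+1}(F)-\widetilde\pi_{k+1}(F)|\le C\eta\sigma[F]_\ell. \tag{6}
$$

Let $G_r$ be the density of $\mathcal N(0,r^2I_d)$. Fix an even Schwartz probability density $\phi$ whose Fourier transform is supported in $B_1$. One such density is the normalized square of the inverse transform of a real even bump supported in $B_{1/2}$. Put $\phi_r=r^{-d}\phi(\cdot/r)$. Splitting the frequency integral at $|\omega|=1/\ell$ gives, for $v\in C_c^\infty$,
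$$
[\phi_r*v]_\ell\le C\big(\|v\|_{L^2}+\ell\, e^{\ell^2/(4r^2)}\|\nabla v\|_{L^2}\big). \tag{7}
$$

### A.2 The Limiting Diffusion

Consider $dX_t=b(X_t)\,dt+\sqrt{2\lambda}\,dW_t$. Let $\zeta_R$ be the exit time from $B_R$, and let $\zeta=\lim_R\zeta_R$. We use three standard facts about locally bounded Borel drifts.

1. There is a unique solution up to time $\zeta$, and it is Markov (Veretennikov, 1981, with localization).
2. By Girsanov's theorem, $P_t(x,\cdot)=\mathbb P_x(X_t\in\cdot\,,\,t<\zeta)$ is equivalent to Lebesgue measure for $t>0$. Cauchy–Schwarz applied to the Girsanov density gives $|\mathbb E_x[f(X_t);\,t<\zeta_R]|\le C_{R,t}\|f\|_{L^2(B_R)}$.
3. For $\beta>0$ and bounded $f$, the equation $(\beta-L)u=f$ on $B_R$ with zero boundary values has a solution that lies in $W^{2,p}$ for every finite $p$, and hence in $C^1(\overline{B_R})$ (Gilbarg and Trudinger, 2001, Theorem 9.15). The Itô–Krylov formula (Krylov, 1980, Section 2.10) identifies it as $U_\beta^Rf(x)=\mathbb E_x\int_0^{\zeta_R}e^{-\beta t}f(X_t)\,dt$.

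**Lemma A.1.** *If $Z_Q<\infty$ and (i) holds, then $\zeta=\infty$ almost surely from every starting point. The law $\pi^*$ is invariant, and $P_t(x,\cdot)\to\pi^*$ in total variation, uniformly for $x$ in compact sets.*

*Proof. Non-explosion.* We have $Lu=\lambda\nabla\cdot(\pi^*\nabla u)/\pi^*$. The function $h_R(x)=\mathbb E_xe^{-\zeta_R}=1-U_1^R1(x)$ solves $Lh_R=h_R$ with boundary value one. It therefore minimizes $\int_{B_R}(\lambda|\nabla h|^2+h^2)\,d\pi^*$ among functions with that boundary value. Comparison with $(|x|-R+1)_+$ gives
$$
\int_{B_R}h_R^2\,d\pi^*\le(1+\lambda)\,\pi^*(|x|>R-1)\longrightarrow0 .
$$
Thus $\mathbb P_x(\zeta<\infty)=0$ for almost every $x$. Fact 2 and the Markov property give $\mathbb P_x(t<\zeta<\infty)=0$ for every $x$ and every $t>0$. Since $\zeta>0$, there is no explosion.

*Invariance.* Integration by parts shows that $U_\beta^R$ is symmetric in $L^2(\pi^*)$. Pair a bounded continuous $f$ with the constant one and let $R\to\infty$. This gives $\int_0^\infty e^{-\beta t}\pi^*(P_tf)\,dt=\pi^*(f)/\beta$. Uniqueness of Laplace transforms gives $\pi^*P_t=\pi^*$.

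*Convergence.* Doob's theorem states that mutually equivalent transition laws converge in total variation, from every point, to an invariant probability law when one exists (Kulik and Scheutzow, 2015, Theorem 1 and Remark 2). Hence $\Theta_t(x)=\|P_t(x,\cdot)-\pi^*\|_{\rm TV}\in[0,1]$ tends to zero pointwise.

Given $R$ and $\varepsilon>0$, choose $t_0>0$ with $\mathbb P_x(\zeta_R\le t_0)\le\varepsilon$ on $B_{R-1}$. On that ball, fact 2 gives
$$
\Theta_{t+t_0}\le P_{t_0}\Theta_t\le\varepsilon+C_{R,t_0}\|\Theta_t\|_{L^2(B_R)}.
$$
Dominated convergence finishes the proof. ∎

### A.3 Inexact Fitting Gives a One-Sided Evolution

Write $\mu_t^\eta=\pi^{(\eta)}_{\lfloor t/\eta\rfloor}$. In the next two statements the initial policy may depend on $\eta$.

**Lemma A.2.** *Assume the hypotheses of Theorem 4.1(a), and let $0\le g\in C_c^\infty$. There are numbers $\delta_\eta\to0$ such that, for all $0\le s\le t$,*
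$$
\mu_t^\eta(g)\ge\mu_s^\eta(g)+\int_s^t\mu_u^\eta(Lg)\,du-(1+t)\delta_\eta. \tag{8}
$$

*Proof.* By (2) and (6), every Schwartz function $F$ satisfies
$$
\pi_{k+1}(F)\ge\pi_k(SF)-C\eta\big(\alpha_\eta\|\nabla F\|_\infty+\sigma_\eta[F]_\ell\big). \tag{9}
$$
Taylor expansion, first in the noise and then in the drift, gives
$$
|SF-F-\eta LF|(x)\le C\eta\|F\|_{C^3}\Big(\eta(1+|b(x)|^2)+\mathbb E\big[|\xi|^2\min(1,\sqrt\eta\,|\xi|)\big]\Big). \tag{10}
$$
The expectation tends to zero by dominated convergence.

It suffices to find Schwartz functions $F_\eta\ge0$ such that $F_\eta\to g$ in $C^3$, $\sigma_\eta[F_\eta]_\ell\to0$, and
$$
SF_\eta-F_\eta\ge\eta\,(Lg-o(1))\qquad\text{uniformly on }\mathbb R^d. \tag{11}
$$
Summing (9) then gives (8), because $Lg$ is bounded.

*Narrow kernels.* Suppose that $\ell^2\log(1/\eta)\le K$, and take $F_\eta=G_\ell*g$. Then $[F_\eta]_\ell\le C\|g\|_{L^2}$, and $F_\eta\to g$ in $C^3$ because $\ell\to0$. Within distance $\sqrt{8K}$ of the support of $g$, the drift is bounded and (10) gives (11). At all other points, $Lg=0$, $SF_\eta\ge0$ and $F_\eta\le Ce^{-2K/\ell^2}\le C\eta^2$. So (11) holds there too.

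*Polynomial growth.* Suppose that $|b(x)|\le C(1+|x|)^p$ with $p\ge1$. First fix $r$ and take $F=\phi_r*g$. By (7), $[F]_\ell\le C_r$. On $|x|\le\eta^{-1/(4p)}$, the right side of (10) is $o(\eta)$. Outside this ball, $F=O(\eta^2)$, and $Lg=0$ for small $\eta$. Hence
$$
SF-F\ge\eta\big(Lg-\|LF-Lg\|_\infty-o(1)\big).
$$
As $r\to0$, we have $F\to g$ in the Schwartz topology, so $\|LF-Lg\|_\infty\to0$. Letting $r=r_\eta$ tend to zero slowly enough gives the required functions. ∎

### A.4 Convergence to the Target

**Proposition A.3 (Small-step limit).** *Assume the hypotheses of Theorem 4.1(a). If $\pi_0^{(\eta)}\Rightarrow\pi_0$ along a sequence $\eta\to0$, then $\mu_\tau^\eta\Rightarrow p_\tau:=\pi_0P_\tau$ along that sequence, for every $\tau>0$.*

*Proof.* Fix $\beta>0$ and set $m^\eta=\int_0^\infty e^{-\beta t}\mu_t^\eta\,dt$. Pass to a subsequence along which $m^\eta\to m$ and $b\,m^\eta\to J$ vaguely. The mass of $m$ is at most $1/\beta$. Integrating (8), with $s=0$, against $\beta e^{-\beta t}dt$ gives
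$$
m(\beta g-\lambda\Delta g)-J(\nabla g)\ge\pi_0(g)\qquad(0\le g\in C_c^\infty). \tag{12}
$$

*The limit has a density.* A nonnegative distribution is a Radon measure. So (12) shows that $\lambda\Delta m=\nu+\nabla\cdot J$ for a signed Radon measure $\nu$. On any ball, $\lambda m$ therefore differs by a harmonic function from the Newton potential of $\nu$ plus the divergence of the Newton potential of $J$, with both measures restricted to the ball. The Newton kernel and its gradient are locally integrable, so $m$ is absolutely continuous.

By (i), $b$ is then continuous $m$-almost everywhere. Hence $J=bm$, and (12) becomes $m((\beta-L)g)\ge\pi_0(g)$.

*The limit dominates the diffusion.* Take $0\le f\in C_c$, and extend $u=U_\beta^Rf\ge0$ by zero outside $B_R$. This extension is Lipschitz. The outward normal derivative of $u$ on $\partial B_R$ is nonpositive, so $(\beta-L)u\le f$ in distributions on $\mathbb R^d$.

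Let $\psi_\varepsilon$ be a standard compactly supported mollifier and put $g=\psi_\varepsilon*u$. Then
$$
(\beta-L)g\le\psi_\varepsilon*f+\psi_\varepsilon*(b\cdot\nabla u)-b\cdot(\psi_\varepsilon*\nabla u).
$$
The right side is uniformly bounded and tends to $f$ almost everywhere. Since $m$ has a density, we obtain $m(f)\ge\pi_0(U_\beta^Rf)$. Letting $R\to\infty$ gives $m\ge\int_0^\infty e^{-\beta t}p_t\,dt$. By Lemma A.1 the latter measure has mass $1/\beta$, so equality holds.

*Fixed times.* The limit is thus identified for every $\beta$ and every subsequence. Exponentials span a dense subspace of $L^1(0,\infty)$, so $\int_s^t\mu_u^\eta(g)\,du\to\int_s^tp_u(g)\,du$ for all $g\in C_c^\infty$.

For $g\ge0$, take $t=\tau$ in (8) and average over $s\in[\tau-\varepsilon,\tau]$. This gives
$$
\liminf_{\eta\to0}\mu_\tau^\eta(g)\ge\frac1\varepsilon\int_{\tau-\varepsilon}^\tau p_s(g)\,ds-\varepsilon\|Lg\|_\infty .
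$$
The right side tends to $p_\tau(g)$ as $\varepsilon\to0$. It follows that $\liminf\mu_\tau^\eta(O)\ge p_\tau(O)$ for every open set $O$, which is weak convergence. ∎

*Proof of Theorem 4.1(a).* Proposition A.3 and Lemma A.1 give (3).

Now suppose the family is tight. Let $\mu$ be a weak limit of $\pi_k^{(\eta)}$ along a sequence with $\eta\to0$ and $k\eta\to\infty$. For each $H>0$, a subsequence of $\pi^{(\eta)}_{k-\lfloor H/\eta\rfloor}$ converges to some law $\nu_H$. Proposition A.3, applied to the restarted sequences, gives $\mu=\nu_HP_H$. The laws $\nu_H$ are tight, so Lemma A.1 gives $\nu_HP_H\to\pi^*$ as $H\to\infty$. Thus $\mu=\pi^*$. ∎

### A.5 Both Tolerances Are Necessary

*Proof of Theorem 4.1(b).* We work along a sequence $\eta\to0$ on which the relevant tolerance is at least some $c_0>0$. For all other step sizes, use exact fitting.

*Drift errors.* Choose a nonzero $\psi\in C_c^\infty$ with $|\nabla\psi|\le c_0$. Take $V=\nabla\psi(A)$ and fit Spread exactly. This is exact fitting for the critic $Q+\psi$. By part (a), the iterated limit is proportional to $e^{(Q+\psi)/\lambda}$, which differs from $\pi^*$.

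*Spread errors.* Fit Drift exactly, so that $\widetilde\pi_k=\pi_{k-1}S$ has a density. Let $\mathbf e_1$ be the first coordinate vector, and define
$$
\nu_k=\min(\widetilde\pi_k,\kappa\eta)\,\mathbf 1_{B_1},\qquad
\pi_k=\widetilde\pi_k-\nu_k+\nu_k(\cdot-3\mathbf e_1).
$$
By (5), this sequence is $(0,c_0)$-fitted if $\kappa>0$ is small. We first show that the construction keeps moving mass.

Let $N=\lceil1/\eta\rceil$, let $x\in B_1$, and let $E\subset B_1$ be a Borel set. The driftless Gaussian walk from $x$ stays in $B_2$ for $N$ steps and ends in $E$ with probability at least $c|E|$. This holds because the killed Brownian transition density on $B_2$ is bounded below on $B_1\times B_1$ at times in $[1,2]$.

Let $\mathcal D$ be the likelihood ratio, over $N$ steps, of the chain with drift $b\mathbf 1_{B_2}$ relative to this walk. Successive Gaussian integration gives, under the walk,
$$
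\mathbb E\,\mathcal D^{-1}\le\exp\Big(\frac{N\eta}{2\lambda}\sup_{B_2}|b|^2\Big)\le C .
$$
Cauchy–Schwarz now yields $S^N(x,E)\ge c|E|^2$, with $c$ independent of $\eta$ and $\kappa$.

Apply this bound to $E=\{x\in B_1:\widetilde\pi_{k+N}(x)<\kappa\eta\}$. The intervening cycles move mass at most $\kappa|B_1|$. Hence
$$
c|E|^2\pi_k(B_1)\le\pi_kS^N(E)\le\widetilde\pi_{k+N}(E)+\kappa|B_1|\le2\kappa|B_1| .
$$
For small enough $\kappa$, the condition $\pi_k(B_1)\ge\pi^*(B_1)/2$ therefore forces $|E|\le|B_1|/2$. This proves
$$
\pi_k(B_1)\ge\tfrac12\pi^*(B_1)\quad\Longrightarrow\quad\nu_{k+N}(B_1)\ge\tfrac12\kappa\eta|B_1|. \tag{13}
$$

Suppose that (3) holds. Then, for each large $t$, we have $\mu_t^\eta(B_1)\ge\pi^*(B_1)/2$ for all small $\eta$. Choose $g\in C_c^\infty$ with values in $[0,1]$, equal to zero on $B_1$ and to one on $B_1+3\mathbf e_1$. Using (10) on the support of $g$ and $Sg\ge0$ elsewhere, we get
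$$
\pi_{k+1}(g)-\pi_k(g)\ge\eta\,\pi_k(Lg)+\nu_{k+1}(B_1)-o(\eta).
$$
Sum over $H\le k\eta<2H$, with $H$ large. Fatou's lemma and (13) give
$$
1\ge\int_H^{2H}\liminf_{\eta\to0}\mu_t^\eta(Lg)\,dt+\tfrac12(H-2)\kappa|B_1| .
$$
The lower semicontinuous envelope of $Lg$ is bounded and equals $Lg$ almost everywhere. Also $\pi^*(Lg)=0$ by integration by parts. So (3) implies that the integrand has nonnegative lower limit as $t\to\infty$. Dividing by $H$ and letting $H\to\infty$ gives a contradiction. ∎

## B The Finite-Step Bound

We test the policies against a smoothed solution of the backward equation. Estimate (7) needs a square-integrable function, so we cut this solution off at radius of order $\sqrt\tau$. The cutoff is designed so that the inward drift absorbs the errors it creates. Assumption 4.1 is in force throughout.

### B.1 Regularity of the Test Functions

Eberle (2016, Corollary 2) proves that, under this assumption, there is $c_1>0$ with $W_1(\mu P_t,\nu P_t)\le Ce^{-c_1t}W_1(\mu,\nu)$ for all $t\ge0$. For a bounded 1-Lipschitz function $g$, it follows that
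$$
\|\nabla P_tg\|_\infty\le Ce^{-c_1t},\qquad|\pi_0(P_tg)-\pi^*(g)|\le Ce^{-c_1t}. \tag{14}
$$
For $0<r\le1$, define $u_t=G_r*P_tg$ and the decreasing weight
$$
w(t)=e^{-c_1t/2}\big[(t+r^2)^{-1/2}+r(t+r^2)^{-3/2}\big].
$$

**Lemma B.1.** *Uniformly in space, with $w=w(t)$,*
$$
|\nabla u_t|\le C\min(1,w),\quad|\nabla^2u_t|\le Cw,\quad|\nabla^3u_t|\le\frac{Cw}{\sqrt r},\quad|\nabla^4u_t|\le\frac{Cw}r .
$$
*Moreover, $|(\partial_t-L)\nabla^ju_t|\le Cr^{1-j}w$ for $j=0,1,2$.*

*Proof.* The gradient bound follows from (14) and $e^{-c_1t}\le Cw(t)$. For $t>0$, the function $P_tg$ is a classical solution of $\partial_tP_tg=LP_tg$. Therefore
$$
(\partial_t-L)\nabla^ju_t(x)=\int\nabla^jG_r(x-y)\,(b(y)-b(x))\cdot\nabla P_tg(y)\,dy ,
$$
which gives the last assertion.

For the higher derivatives, first let $t\le1$ and fix $x$. Solve $\dot y_s=-b(y_s)$ with $y_t=x$, and put $\Phi_s(z)=P_sg(y_s+z)$. Then
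$$
\partial_s\Phi_s=\lambda\Delta\Phi_s+\Gamma_s,\qquad\Gamma_s(z)=(b(y_s+z)-b(y_s))\cdot\nabla\Phi_s(z).
$$
Let $H_t$ be the density of $\mathcal N(0,(2\lambda t+r^2)I_d)$. It satisfies $\int|z|^i|\nabla^jH_t|\,dz\le C(t+r^2)^{(i-j)/2}$. Duhamel's formula gives
$$
\nabla^ju_t(x)=(\nabla^jH_t*\Phi_0)(0)+\int_0^t(\nabla^jH_{t-s}*\Gamma_s)(0)\,ds .
$$

For $j=2$, move one derivative onto $\Phi_0$ and use $|\Gamma_s(z)|\le C|z|$. This gives $|\nabla^2u_t|\le C(t+r^2)^{-1/2}$. Letting $r\to0$ shows that $|\nabla^2P_sg|\le Cs^{-1/2}$ for $s\le1$. Consequently, $|\nabla\Gamma_s(z)|\le C(1+|z|s^{-1/2})$.

For $j=4$, move one derivative onto each of $\Phi_0$ and $\Gamma_s$:
$$
|\nabla^4u_t|\le C(t+r^2)^{-3/2}+C\int_0^t\Big[(t-s+r^2)^{-3/2}+\frac{s^{-1/2}}{t-s+r^2}\Big]ds .
$$
The integral is at most $C/r$, because $t-s+r^2\ge r\sqrt{t-s}$.

For $t>1$, apply the bounds at time one to $P_{t-1}g$ and use (14). Finally, the inequality $\|\nabla^3u\|_\infty^2\le C\|\nabla^2u\|_\infty\|\nabla^4u\|_\infty$ gives the third derivative. ∎

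### B.2 A Cutoff Adapted to the Drift

**Lemma B.2.** *There are constants $\kappa\in(0,1/M]$ and $c_2>0$ with the following property. For each $\tau\ge1$, there is a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $\{|x|^2\le2\tau\}$, such that*
$$
1-\chi(x)\le e^{\kappa(|x|^2-\tau)},\qquad|\nabla^j\chi|\le C\tau^{-j/2}\quad(j\le4).
$$
*For any fixed $C_0\ge0$, it also satisfies*
$$
L\chi\ge C_0|\nabla\chi|+c_2\tau|\nabla\chi|^2-Ce^{-\kappa\tau}, \tag{15}
$$
*where $C$ may depend on $C_0$.*

*Proof.* Let $\chi_0$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\kappa=\min(1/M,m_0/(8\lambda))$ and
$$
\Psi(s)=\int_0^\infty\chi_0\Big(\frac{s+y}\tau\Big)\kappa e^{-\kappa y}\,dy,\qquad\chi(x)=\Psi(|x|^2).
$$
The support and derivative bounds are immediate, as is $1-\Psi(s)\le e^{\kappa(s-\tau)}$. Also $\Psi'=\kappa(\Psi-\chi_0(\cdot/\tau))\le0$. It follows that $\Psi''\ge-\kappa|\Psi'|$ and $|\Psi'(s)|\le\kappa e^{\kappa(s-\tau)}$.

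Assumption 4.1 gives $-2\langle x,b(x)\rangle\ge m_0|x|^2-C$. Hence
$$
L\chi=2\Psi'\,(\langle x,b\rangle+\lambda d)+4\lambda|x|^2\Psi''\ge|\Psi'|\big(\tfrac12m_0|x|^2-C\big).
$$
We have $|\nabla\chi|=2|x||\Psi'|$. Outside a fixed ball, $L\chi-C_0|\nabla\chi|$ is therefore at least $\frac14m_0|x|^2|\Psi'|$. Inside that ball, $|\Psi'|\le Ce^{-\kappa\tau}$, so the same bound holds up to $Ce^{-\kappa\tau}$. Finally, $|\Psi'|\le C/\tau$ gives $\tau|\nabla\chi|^2\le C|x|^2|\Psi'|$. This proves (15). ∎

### B.3 Accumulating the Errors

*Proof of Theorem 4.2.* Let $K\ge1$ be a constant chosen at the end. Until then, no constant depends on $K$. Set
$$
r=K\sqrt\eta+\frac\ell{\sqrt{\log(e+1/\Sigma)}},\qquad
\delta=\alpha+r+\eta\tau+\Sigma+\tau e^{-\kappa\tau},\qquad
D_k=d_{\rm BL}(\pi_k,\pi^*).
$$
Since $D_n\le2$, we may assume that $r\le1$, $\Sigma\le1$ and $\eta\operatorname{Lip}(b)\le1/2$. Note that $\eta\le r^2$.

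Let $g$ be 1-Lipschitz with $1\le g\le3$. Define
$$
v_t=\chi u_t,\qquad F_t=\phi_r*v_t,\qquad\bar w(t)=w(t)+1/\tau .
$$
By the two lemmas and the product rule, $v_t$ and $\nabla v_t$ are bounded by a constant, and
$$
\begin{gathered}
|\nabla v_t|\le C(w+|\nabla\chi|),\qquad|\nabla^2v_t|\le C\bar w,\qquad|\nabla^3v_t|\le C\bar w/\sqrt r,\\
|\nabla^3v_t|+|\nabla^4v_t|\le C(w/r+1/\tau).
\end{gathered}\tag{16}
$$
We compare $\pi_{k+1}(F_t)$ with $\pi_k(F_{t+\eta})$ in four steps.

*The time step.* On the support of $\chi$ we have $|b|\le C\sqrt\tau$. There, Lemma B.1 gives
$$
|\nabla\partial_tu_t|\le Cw\,(r^{-1/2}+\sqrt\tau),\qquad|\nabla^2\partial_tu_t|\le Cw\,(r^{-1}+\sqrt{\tau/r}),
$$
so $|L\partial_tu_t|\le Cw\,(r^{-1}+\tau)$. Together with $|(\partial_t-L)u_t|\le Crw$, this yields
$$
|u_{t+\eta}-u_t-\eta Lu_t|\le C\eta\, w(t)(r+\eta\tau).
$$
Next, $Lv_t=\chi Lu_t+u_tL\chi+2\lambda\nabla\chi\cdot\nabla u_t$, and $1\le u_t\le3$. Apply (15) with a constant $C_0\ge2\lambda\sup_t\|\nabla u_t\|_\infty$. On all of $\mathbb R^d$ we obtain
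$$
v_t+\eta Lv_t\ge v_{t+\eta}+c_2\eta\tau|\nabla\chi|^2-C\eta\bar w\delta. \tag{17}
$$

*The Drift update.* Take $A,V$ as in (2), and take $Z\sim\phi$ independent of them. Put
$$
Y=A+rZ,\qquad V'=V+b(A)-b(Y),\qquad Y'=Y+\eta(b(Y)+V').
$$
Then $\mathbb E|V'|^2\le C(\alpha+r)^2$, $\pi_k(F_{t+\eta})=\mathbb Ev_{t+\eta}(Y)$, and $Y'\sim\pi_{k+1/2}*\phi_r$.

If the segment $[Y,Y']$ misses the support of $\chi$, then $v_t$ and its derivatives vanish on it. Otherwise $|b(Y)|\le C\sqrt\tau+\operatorname{Lip}(b)|Y'-Y|$, which gives $|Y'-Y|\le C\eta(\sqrt\tau+|V'|)$. Taylor's formula and (16) therefore give
$$
\mathbb E(v_t+\lambda\eta\Delta v_t)(Y')\ge\mathbb E(v_t+\eta Lv_t)(Y)-\eta\,\mathbb E\big[|V'||\nabla v_t(Y)|\big]-C\eta^2\bar w\big(\tau+\sqrt{\tau/r}\big).
$$
Here $\eta(\tau+\sqrt{\tau/r})\le C(\eta\tau+r)\le C\delta$. By (16) and Young's inequality,
$$
\mathbb E\big[|V'||\nabla v_t(Y)|\big]\le C(\alpha+r)w+c_2\tau\,\mathbb E|\nabla\chi(Y)|^2+C(\alpha+r)^2/\tau .
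$$
The middle term cancels against the positive term in (17). Hence
$$
\mathbb E(v_t+\lambda\eta\Delta v_t)(Y')\ge\pi_k(F_{t+\eta})-C\eta\bar w\delta. \tag{18}
$$

*The noise.* We have $\widetilde\pi_{k+1}(F_t)=\mathbb Ev_t(Y'+\sqrt{2\lambda\eta}\,\xi)$, with $\xi$ independent of $(A,V,Z)$. Expand to second order with integral remainder, and condition on $(Z,\xi)$ in the remainder. This gives
$$
\big|\widetilde\pi_{k+1}(F_t)-\mathbb E(v_t+\lambda\eta\Delta v_t)(Y')\big|\le C\eta^{3/2}\sup_y\big|\pi_{k+1/2}\big(\nabla^3v_t(\cdot+y)\big)\big| .
$$
We compare the last expectation with the one under $\pi^*$. Since $\|\nabla\pi^*\|_{L^1}=\pi^*(|b|)/\lambda<\infty$, integration by parts gives $|\pi^*(\nabla^3v_t(\cdot+y))|\le C\bar w$.

The map $x\mapsto x+\eta b(x)$ is 2-Lipschitz and moves $\pi^*$ by at most $\eta\,\pi^*(|b|)$ in $d_{\rm BL}$. With (2), this gives $d_{\rm BL}(\pi_{k+1/2},\pi^*)\le C(D_k+\eta)$. The last bound in (16), together with $\sqrt\eta/r\le1/K$, now yields
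$$
\big|\widetilde\pi_{k+1}(F_t)-\mathbb E(v_t+\lambda\eta\Delta v_t)(Y')\big|\le C\eta\big(\sqrt\eta\,\bar w+wD_k/K\big). \tag{19}
$$

*The Spread update.* Both $v_t$ and $\nabla v_t$ have $L^2$ norm at most $C\tau^{d/4}$. For $\Sigma>0$, the choice of $r$ gives
$$
\Sigma\,\ell\, e^{\ell^2/(4r^2)}\le\Sigma\,\ell\,(e+1/\Sigma)^{1/4}\le C\ell\,\Sigma^{3/4}\le Cr .
$$
By (6) and (7),
$$
|\pi_{k+1}(F_t)-\widetilde\pi_{k+1}(F_t)|\le C\eta(\Sigma+r)/\tau. \tag{20}
$$
For $\Sigma=0$ the left side vanishes.

*Summation.* Combining (18)–(20) gives
$$
\pi_{k+1}(F_t)\ge\pi_k(F_{t+\eta})-C\eta\big(\bar w(t)\delta+w(t)D_k/K\big). \tag{21}
$$
Since $\eta\le r^2$, comparison with an integral shows that
$$
\eta\sum_{i\ge0}w(i\eta)\,e^{c_1(i+1)\eta/4}\le W \tag{22}
$$
for a constant $W$.

Fix $j\le n$, and sum (21) over $k<j$ with $t=(j-1-k)\eta$. At the final time, $F_0\le g+Cr$. At the initial time, (14) and $\pi_0(1-\chi)\le Me^{-\kappa\tau}$ give
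$$
\pi_0(F_{j\eta})\ge\pi^*(g)-C(e^{-c_1j\eta}+\delta).
$$
The supremum of $\pi^*(g)-\pi_j(g)$ over our functions $g$ equals $D_j$, because both measures have mass one. Thus, for a constant $C_1$,
$$
D_j\le C_1\big(e^{-c_1j\eta/4}+\delta\big)+\frac{C_1}K\,\eta\sum_{k<j}w((j-1-k)\eta)\,D_k .
$$
Choose $K=\max(1,2C_1W)$. Induction on $j$, using (22), gives $D_j\le2C_1(e^{-c_1j\eta/4}+\delta)$. At $j=n$ this implies (4). ∎

*Proof of Theorem 4.3(a).* Take $n_*=\lceil(c\eta)^{-1}\log(1/(\eta+\sigma))\rceil$, with $c$ from (4). Then $e^{-c\tau}\le\eta+\sigma$ and $\eta\tau\le C\sqrt\eta$. Moreover, $\Sigma\le C\sigma\log^{1+d/4}(1/\sigma)\le C\sqrt\sigma$, so $\log(e+1/\Sigma)$ is at least a constant multiple of $\log(1/\sigma)$. Every term in (4) is therefore at most $C\mathcal E$. ∎

## C A Gaussian Example Attaining the Bound

*Proof of Theorem 4.3(b).* Here $b(x)=-x$ and $\pi^*=\mathcal N(0,I_d)$. Put
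$$
\tau=n\eta,\qquad q=1-\eta,\qquad v=(1-\eta/2)^{-1}.
$$
Since $v=q^2v+2\eta$, the law $\gamma=\mathcal N(0,vI_d)$ is invariant for the exact update with Gaussian noise. Unless stated otherwise, we use Gaussian noise, start from $\gamma$, and fit each update exactly. It suffices to bound $\mathcal R_n$ below by each term of $\mathcal E$ separately.

*Mixing and Drift errors.* The function $\sin x_1$ has mean zero under $\pi^*$ and mean $e^{-v/2}\sin z$ under $\mathcal N(z\mathbf e_1,vI_d)$. Starting from $z=1$ gives $z=q^n\ge e^{-2\tau}$ at cycle $n$. Hence
$$
\mathcal R_n\ge ce^{-2\tau}. \tag{23}
$$
In proving $\mathcal R_n\ge c\mathcal E$, we may therefore assume that $\tau\ge1$.

Starting from $\gamma$ with $V=\alpha\mathbf e_1$ gives $z=\alpha(1-q^n)\ge\alpha/2$. So $\mathcal R_n\ge c\alpha$.

*Step size.* Let the coordinates of $\xi$ be independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Their first three moments are $0$, $1$ and $3/2$. Expanding the characteristic function of each increment gives
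$$
\pi_n(e^{ix_1})=\exp\Big(-\frac v2-\frac i4(2\eta)^{3/2}\sum_{j<n}q^{3j}+O(\eta)\Big),
$$
uniformly in $n$. For $\tau\ge1$, the sum lies between $c/\eta$ and $1/\eta$. Taking imaginary parts gives $\mathcal R_n\ge c\sqrt\eta$.

This completes the proof when $\sigma=0$. From now on let $\sigma>0$ and $\Lambda=\log(1/\sigma)$.

*Leakage.* If $\tau\le\Lambda/4$, then (23) gives $\mathcal R_n\ge c\sqrt\sigma\ge c\sigma\Lambda^{1+d/4}$.

Otherwise, let $B=B_{\sqrt\Lambda}$ and $\kappa=c\sigma\Lambda^{-d/4}$. In each of the first $\lfloor\Lambda/(4\eta)\rfloor$ cycles, subtract the density $\kappa\eta\mathbf 1_B$ from the Spread target and add $\kappa\eta\mathbf 1_{B+y}$. By (5), this respects the Spread tolerance for every $y$ if $c$ is small.

We check that the resulting measures are nonnegative. On $B$, the density $\gamma$ is at least a constant multiple of $\sqrt\sigma$. Each subtracted density is therefore at most $C\eta\sqrt\sigma\,\gamma$. The exact update preserves order and fixes $\gamma$. So at any cycle the propagated subtractions total at most $C\Lambda\sqrt\sigma\,\gamma\le\gamma$.

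The total mass moved is at least $c\Lambda\kappa|B|\ge c\sigma\Lambda^{1+d/4}$. As $|y|\to\infty$ with $n$ fixed, this part of $\pi_n$ leaves every compact set. Test with $\min(1,(|x|-T)_+)$, and let first $|y|$ and then $T$ tend to infinity. This gives $\mathcal R_n\ge c\sigma\Lambda^{1+d/4}$.

*Unresolved oscillations.* If $\ell\le\sigma$, the leakage term already dominates $\ell/\sqrt\Lambda$. Otherwise, put
$$
\Omega=\frac{2\sqrt{(2d+9)\Lambda}}{\ell},\qquad f(x)=\gamma(x)\sin(\Omega x_1),\qquad\pi_k=\gamma+\min(k\eta,1)\,f .
$$
Each $\pi_k$ is a probability density. The transforms of $f$ and of its image $fS$ under the exact update are
$$
\widehat f(\omega)=i\,e^{-v(|\omega|^2+\Omega^2)/2}\sinh(v\Omega\omega_1),\qquad
\widehat{fS}(\omega)=i\,e^{-v(|\omega|^2+\Omega^2)/2}\sinh(qv\Omega\omega_1).
$$
Since $|\sinh t-\sinh qt|\le\eta|t|e^{|t|}$, the transform of $\pi_{k+1}-\pi_kS$ is bounded in modulus by
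$$
C\eta\,(1+\Omega|\omega|)\,e^{-(|\omega|-\Omega)^2/2}.
$$
For $\ell\le1$ we have $(|\omega|-\Omega)^2+\ell^2|\omega|^2\ge\ell^2\Omega^2/2$. Consequently,
$$
\mathcal L_{\rm Spread}\le C\eta^2\ell^de^{-\ell^2\Omega^2/4}\int(1+\Omega|\omega|)^2e^{-(|\omega|-\Omega)^2/2}\,d\omega\le C\eta^2\ell^d\,\sigma^{2d+9}\,\Omega^{d+3}.
$$
Because $\ell>\sigma$, we have $\Omega\le C\sigma^{-2}$. The loss is thus at most $C\eta^2\ell^d\sigma^3$, so the sequence is $(0,\sigma)$-fitted for small $\sigma$.

The function $\Omega^{-1}\sin(\Omega x_1)$ is admissible for $d_{\rm BL}$ and has mean zero under $\pi^*$. For $\tau\ge1$, its mean under $\pi_n$ is $(1-e^{-2v\Omega^2})/(2\Omega)$. Hence $\mathcal R_n\ge c\ell/\sqrt\Lambda$. This completes the proof that $\mathcal R_n\ge c\mathcal E$.

*Long training.* Let $\kappa=c\sigma$. In cycle $k$, subtract $\kappa\eta(1-\kappa\eta)^k\gamma$ from the Spread target and add its translate by $y$. By (5), this is admissible for small $c$. After $n$ cycles, the part that was never moved is exactly $(1-\kappa\eta)^n\gamma$. Letting $|y|\to\infty$ as above gives
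$$
\mathcal R_n\ge1-(1-\kappa\eta)^n\ge1-e^{-c\sigma n\eta}. \qquad ∎
$$
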